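# Estimation of Integrated Variance and Quarticity When a Fraction of the Prices Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

We study volatility estimation from $n$ equally spaced log prices, of which up to $\varepsilon n$ are replaced by arbitrary values while the rest are exact. The timing and size of the errors may depend on the entire price path. If returns were corrupted in this way, an estimation error of order $\varepsilon$ would be unavoidable. For prices it is not. First, for Brownian motion with constant volatility, with $n\varepsilon^2\to\infty$ and $\varepsilon\le\varepsilon_0<1/2$, the smallest attainable error in log volatility is asymptotically
$$\frac{-\log(1-2\varepsilon)}{2\kappa\,\log(n\varepsilon^2)},$$
where $\kappa\in(0,0.7)$ is a universal constant. Consistent estimation is thus possible for every fixed $\varepsilon<1/2$. Second, in the same model, an explicit nested truncation estimator attains this order up to a factor $\log\log n$ when $n^{-\alpha}\le\varepsilon\le\varepsilon_0<1/4$ and $\alpha<1/2$. Third, we allow for leverage, finite activity jumps, and bounded stochastic log volatility with Hölder exponent $H$ and constant $V$. The minimax rate for integrated variance and quarticity is then $\varepsilon/\log n+V\varepsilon^{1+H}$, provided $n^{-\alpha}\le\varepsilon\le\varepsilon_0<1/2$ and $\alpha<\min(H,1/2)$. The estimators attaining the sharp bounds are theoretical constructions.

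**Keywords:** Data Errors, Adversarial Contamination, Integrated Quarticity, Functional Filtering, Minimax Estimation, High-Frequency Data

**JEL classification:** C13; C14; C22; C58.

## 1 Introduction

High-frequency data make it possible to measure daily volatility with few modeling assumptions. The central quantities are the integrated variance and the integrated quarticity,
$$IV=\int_0^1\sigma_t^2\,dt,\qquad IQ=\int_0^1\sigma_t^4\,dt,$$
where the second governs the precision with which realized volatility measures the first (Barndorff-Nielsen and Shephard, 2002). These measurements presume that the recorded prices are right. In practice some trades are misreported, delayed or out of sequence, and the standard cleaning rules, such as those of Barndorff-Nielsen, Hansen, Lunde and Shephard (2009), remove only the errors that can be recognized.

Andersen, Dobrev and Schaumburg (2014), henceforth ADS, document how severely the remaining irregularities distort estimates of IQ. Their remedy is to compute local estimates on short blocks, robustify them through layers of order statistics, and filter out implausible values. They also exploit a difference between a wrong price and a jump. A wrong price is followed by a reversal, or "bounce-back," which largely cancels under pre-averaging.

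This paper asks how much that difference is worth when nothing is known about the errors except a bound $\varepsilon n$ on their number. The errors may be isolated or come in long runs. They may be huge or too small to detect, and they may be placed with full knowledge of the path. Classical robust statistics suggests that a bias of order $\varepsilon$ must then be accepted. We show that it need not be.

Our first contribution is an exact asymptotic solution for Brownian motion with constant volatility. For fixed $\varepsilon<1/2$, the best possible error in log volatility is asymptotic to $-\log(1-2\varepsilon)/(2\kappa\log n)$. The result rests on a law for Gaussian random walks. If their log volatilities differ by $t/\log n$, two walks of length $n$ can be coupled to coincide at a limiting fraction $e^{-\kappa t}$ of the sampling times, and at no larger fraction. We know of no earlier estimator that is consistent when a positive fraction of the prices is replaced at adversarially chosen times.

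The second contribution is an explicit estimator for the same model. It applies a truncation to local functionals repeatedly, over a growing number of horizons. It is consistent for every fixed $\varepsilon<1/4$ and loses only a factor $\log\log n$.

The third contribution is the minimax rate for IV and IQ under Hölder continuous stochastic volatility with leverage and jumps, for error fractions that do not vanish too quickly. The rate has two terms. One would be incurred even if every wrong price were flagged. The other is only $\varepsilon/\log n$.

Section 2 gives the setting and reviews earlier work. Section 3 treats the Brownian benchmark, and Section 4 treats stochastic volatility. Section 5 concludes. The proofs are in the Appendix.

## 2 Overview of Estimation from Faulty Prices

### 2.1 The Theoretical Setting

Fix $\Lambda>0$, $H\in(0,1]$ and $V\in[0,\Lambda]$. These constants are treated as known.

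**Assumption 1** On a filtered probability space with Brownian motion $W$, the log price is
$$X_t=X_0+\int_0^t a_u\,du+\int_0^t\sigma_u\,dW_u+J_t,\qquad 0\le t\le1 .$$
The drift is progressively measurable with $|a_t|\le\Lambda$. The process $J$ is a step process whose expected number of jumps is at most $\Lambda$. The log volatility $\theta_t=\log\sigma_t$ is adapted, with
$$|\theta_t|\le\Lambda,\qquad|\theta_t-\theta_s|\le V|t-s|^H .$$

**Assumption 1A** (Brownian benchmark) $X_t=X_0+e^\theta W_t$ for an unknown constant $\theta\in[-\Lambda,\Lambda]$.

**Assumption 2** The observations $Y_1,\dots,Y_n$ are random variables, possibly defined on an extension of the probability space, such that almost surely
$$\#\{i:Y_i\ne X_{i/n}\}\le\varepsilon n .$$

The target is $PV(p)=\int_0^1\sigma_t^p\,dt$ for a fixed $p>0$, so that $IV=PV(2)$ and $IQ=PV(4)$. Assumption 1 permits any adapted dependence of $\sigma$ on $W$ and any jump sizes. Assumption 2 leaves the wrong prices unrestricted, but requires the others to be free of microstructure noise.

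Throughout, $S_i=Z_1+\dots+Z_i$ is a standard Gaussian random walk.

### 2.2 Existing Estimators and the Barrier of Order $\varepsilon$

Multipower variation (Barndorff-Nielsen and Shephard, 2004), threshold estimators (Mancini, 2009), neighborhood truncation (Andersen, Dobrev and Schaumburg, 2012, 2014) and the efficient estimators of Jacod and Rosenbaum (2013) all come with limit theory that accommodates jumps. Less is known about wrong prices. Christensen, Oomen and Podolskij (2010) and Eguchi and Masuda (2025) allow finitely many outliers or spikes. Mykland and Zhang (2016) replace pre-averages by local M-estimators under a stochastic model for the noise. Shephard (2022) studies the median of the absolute returns, which has a high breakdown point.

Under Assumption 2 at most $2\varepsilon n$ returns are affected. In the Brownian benchmark with small $\varepsilon$, the median therefore has error $O_P(n^{-1/2}+\varepsilon)$.

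No argument that uses only the number of affected returns can do better. Two centered Gaussian returns whose log volatilities differ by $\delta$ can be coupled to be equal with probability at least $1-\delta/2$. For $\delta=3\varepsilon$ and large $\varepsilon n$, two samples of returns can thus be made identical by changing at most $\varepsilon n$ entries of each. This is the familiar barrier in contamination models; see Huber (1964) and Chen, Gao and Ren (2018).

Changing one return, however, changes all later prices, so this argument does not apply under Assumption 2. The distinction is the one between innovation and additive outliers in Fox (1972).

The order $\varepsilon/\log(n\varepsilon^2)$ also appears in estimation of a Gaussian variance under sparse mean shifts (Comminges, Collier, Ndaoud and Tsybakov, 2021). That result uses characteristic functions and requires the shifts to be independent of the Gaussian variables. No such independence is available here.

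## 3 Optimal Estimation under the Brownian Benchmark

### 3.1 Theory

Two volatility levels can be confused when their price paths can be made to agree at all but $2\varepsilon n$ times. We therefore define
$$h(n,\delta)=\min\ E\Big[\frac1n\#\{i\le n:x_i\ne y_i\}\Big],$$
where the minimum is over all couplings of $x\sim(S_i)_{i\le n}$ and $y\sim(e^\delta S_i)_{i\le n}$. This is the $\bar d$ distance of Ornstein (1974), applied to the positions of the two walks.

**Proposition 1** *There is a universal constant $\kappa\in(0,0.7)$ such that, for every $\Delta>0$,*
$$\sup_{0<\delta\le\Delta}\Big|\frac{h(n,\delta)}{1-n^{-\kappa\delta}}-1\Big|\longrightarrow0\qquad\text{as }n\to\infty .$$

The intuition is as follows. A run of $\ell$ wrong prices that looks Brownian displaces the path by about $\sqrt\ell$ typical returns, so it barely affects returns over much longer horizons. At much shorter horizons it affects only one stretch of the sample, whose influence can be capped. Each error is thus effective at only a few horizons, while the number of distinct horizons is of order $\log n$.

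**Proposition 2** *Let $\varepsilon=\varepsilon_n\le\varepsilon_0<1/2$ with $n\varepsilon^2\to\infty$, and put*
$$r_n=\frac{-\log(1-2\varepsilon)}{2\kappa\log(n\varepsilon^2)} .$$
*Fix $\eta\in(0,1)$, and take suprema over all models satisfying Assumptions 1A and 2.*

*(i) There are estimators $\hat\theta_n$ with $\sup P\big(|\hat\theta_n-\theta|>(1+\eta)r_n\big)\to0$.*

*(ii) All estimators satisfy $\liminf_n\sup P\big(|\hat\theta_n-\theta|\ge(1-\eta)r_n\big)\ge1/2$.*

Several remarks follow. First, $\log IQ=4\theta$ in this model. The shortest uniformly valid confidence interval of fixed length for $\log IQ$ therefore has half-length asymptotic to $4r_n$, at every level between one half and one. Second, the limit $1/2$ is necessary, because the first half of one path can be joined to the second half of another. Third, the condition $n\varepsilon^2\to\infty$ excludes only the case in which the median already converges at rate $n^{-1/2}$. Fourth, the estimator in (i) is of minimum distance type, in the spirit of Donoho and Liu (1988). It involves a high-dimensional optimization, and we do not claim that it is practical.

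### 3.2 Illustration: A Nested Truncation Estimator

Most of the gain can be obtained explicitly. Fix $\alpha\in(0,1/2)$ and $\varepsilon_0<1/4$, and set
$$B=\lceil\log n\rceil^4,\qquad R=\Big\lfloor\frac{(1/2-\alpha)\log n}{\log B}\Big\rfloor,\qquad T=\frac8{1-4\varepsilon_0}.$$
Write $y_i=\sqrt n\,Y_i$, $f(z)=\min(1,|z|)$ and $\Psi(\theta)=Ef(e^\theta Z_1)$.

*Cleaning.* Go through all pairs $i<j$. If both are still retained and $|y_i-y_j|>(\log n)\sqrt{j-i}$, delete both. Then put
$$\hat y_i=\min_{j\text{ retained}}\big(y_j+(\log n)\sqrt{|i-j|}\big),$$
with $\hat y=0$ if nothing is retained.

*Nested truncation.* Form $\lfloor n/B^R\rfloor$ consecutive blocks of length $B^R$. Split each block of length $B^k$ into $B$ children of length $B^{k-1}$, down to single observations. For a path $z$ and a block $I$ of length $B^k$, $k\ge1$, let $\bar f_I(z)$ be the average of $f((z_{i+M}-z_i)/\sqrt M)$ over $i,i+M\in I$, where $M=B^{k-1}$. Put $G_I=0$ for single observations, and recursively
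$$G_I(z;v)=\operatorname{med}\Big(-T,\ \ \bar f_I(z)-v+\frac1B\sum_{I'\text{ child of }I}G_{I'}(z;v),\ \ T\Big).$$

*Calibration.* Let $G(z;v)$ be the average of $G_I(z;v)$ over the longest blocks. It is continuous and nonincreasing in $v$, and it has a zero in $[0,1]$. Let $\hat v$ be a zero of $G(\hat y;\cdot)$, and let $\hat\theta^{NT}$ minimize $|\Psi(t)-\hat v|$ over $t\in[-\Lambda,\Lambda]$.

**Proposition 3** *Let Assumptions 1A and 2 hold with $n^{-\alpha}\le\varepsilon\le\varepsilon_0<1/4$. There is a constant $C=C(\Lambda,\alpha,\varepsilon_0)$ such that, uniformly over these models,*
$$P\Big(|\hat\theta^{NT}-\theta|>C\,\frac{\varepsilon\log\log n}{\log n}\Big)\to0 .$$

The estimator does not use $\varepsilon$. Cleaning takes $O(n^2)$ operations, and $\hat v$ is found by bisection. The truncation acts on local functionals, as in ADS. The improvement comes from nesting it across $R\to\infty$ horizons. The tuning constants are chosen for the proof and are not meant for moderate samples.

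## 4 Robustification towards Time-Varying Volatility and Jumps

Under Assumption 1 we follow the general plan of ADS. We compute a local estimate on each block, filter it against a pilot estimate, normalize by a constant computed under the Gaussian null, and average. The new ingredient is the local functional. On a typical block of length $N$, replacing a fraction $q\le1/4$ of the prices changes it by only $O(q/\log N)$. The construction is in Section A.7.

**Proposition 4** *Fix $p>0$, $\varepsilon_0<1/2$ and $0<\alpha<\min(H,1/2)$. There are positive constants $c,C,n_0$, depending only on $(p,\Lambda,H,\alpha,\varepsilon_0)$, such that for $n\ge n_0$ and $n^{-\alpha}\le\varepsilon\le\varepsilon_0$,*
$$c\Big(\frac{\varepsilon}{\log n}+V\varepsilon^{1+H}\Big)\ \le\ \inf_{\widehat{PV}}\ \sup\ E\big|\widehat{PV}-PV(p)\big|\ \le\ C\Big(\frac{\varepsilon}{\log n}+V\varepsilon^{1+H}\Big).$$
*The supremum is over all models satisfying Assumptions 1 and 2. The upper bound is attained by an estimator that does not use $\varepsilon$.*

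Three points deserve mention. First, the risk is $o(\varepsilon)$ whenever $\varepsilon\to0$ within the stated range. Second, the lower bound $V\varepsilon^{1+H}$ comes from hiding a stretch of the path, and it would remain if the wrong prices were flagged. In particular, consistency for fixed $\varepsilon$ is impossible when $V>0$. Third, continuity of volatility matters. If volatility may jump by a fixed amount, the same argument gives a lower bound of order $\varepsilon$.

## 5 Conclusion

Wrong prices and wrong returns pose different statistical problems. A positive fraction of wrong returns rules out consistent estimation of a constant volatility. Any fixed fraction of wrong prices below one half does not, because the errors cannot distort all horizons at once. We have found the exact asymptotic cost of such errors in the Brownian benchmark, and its order under Hölder continuous stochastic volatility.

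Three questions remain open. We have not evaluated $\kappa$ beyond showing that $0<\kappa<0.7$. We have no efficient algorithm attaining the sharp bounds. Finally, the results do not cover microstructure noise in the prices that are not gross errors.

## A Proofs of Propositions

### A.1 Notation and Preliminary Results

Fix $\Delta>0$ and let $0<\delta\le\Delta$. Constants $c,C$ may depend on $\Delta$ and the other fixed parameters, but not on path lengths, $\delta$, $\varepsilon$ or $V$. Recall that $f(z)=\min(1,|z|)$. For $x,y\in\mathbb R^m$, $m\ge2$, put
$$d(x,y)=\min_{z\in\mathbb R}\frac1m\sum_{i=1}^m f(x_i-y_i-z).$$
This is a metric on paths modulo additive constants. It is at most the fraction of coordinates at which $x$ and $y$ differ, and $d(\lambda x,\lambda y)$ is nondecreasing in $\lambda>0$.

Let $P_\delta$ be the law of $e^\delta(S_1,\dots,S_m)$ modulo constants. By Kantorovich–Rubinstein duality (Villani, 2009, Theorem 5.10),
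$$w(m,\delta):=\min_{x\sim P_0,\ y\sim P_\delta}E\,d(x,y)=\max_F\,(E_\delta F-E_0F),\tag{1}$$
where $F$ ranges over functions that are 1-Lipschitz for $d$. We call $F$ *optimal* if it attains the maximum and $E_0F=0$. Its values then lie in an interval of length one, and $|F|\le1$. Note that $w\le h$.

The square roots of the densities of $P_0$ and $P_\delta$ are within $\delta\sqrt m$ in $L^2$. The Cauchy–Schwarz inequality therefore gives, for Borel sets $A$,
$$|P_\delta-P_0|(A)\le\delta\sqrt m\,\big(P_0(A)^{1/2}+P_\delta(A)^{1/2}\big).\tag{2}$$
For a single variable, the total variation distance between $N(0,1)$ and $N(0,e^{2\delta})$ is at most $c_0\delta$, where $c_0=\frac12E|Z_1^2-1|=\sqrt{2/(\pi e)}$.

A *bridge* with $k$ steps is the process $(S_i-\frac ikS_k)_{0\le i\le k}$. Two paths *agree on step $i$* if they coincide at both $i-1$ and $i$. Let $\beta(k,\delta)$ be the largest expected fraction of agreeing steps over all couplings of a bridge with $e^\delta$ times a bridge.

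**Lemma 5**

*(i) $\beta(k_1k_2,\delta)\ge\beta(k_1,\delta)\beta(k_2,\delta)$, and $1-\beta(2^j,\delta)\le c_0\delta j$.*

*(ii) $w(2^j,\delta)\le c_0\delta(j+1)$, and $c\delta\le w(m,\delta)\le C\delta\log m$.*

*(iii) $w(n,\delta)\ge(1-m/n)\,w(m,\delta)$ for $m\le n$.*

*(iv) The limit $s(m)=\lim_{\delta\downarrow0}w(m,\delta)/\delta$ exists.*

**Proof.** (i) As in Lévy's construction of Brownian motion, a bridge with $k_1k_2$ steps is obtained by linearly interpolating $\sqrt{k_2}$ times a bridge with $k_1$ steps, and adding an independent bridge with $k_2$ steps on each piece. Couple all components optimally and independently. A fine step agrees if it does so in its own bridge and the surrounding coarse step agrees. The second claim follows from $\beta(2,\delta)\ge1-c_0\delta$.

(ii) A walk is a bridge plus an independent linear term, and the linear terms can be coupled at cost $c_0\delta$. This gives the first bound. Restricting a walk of length $2^j\in[m,2m)$ gives the upper bound for general $m$. For the lower bound, use $F(x)=(2m)^{-1}\sum_{i\ge2}f(x_i-x_{i-1})$ in (1).

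(iii) Restrict a coupling to $\lfloor n/m\rfloor$ disjoint blocks.

(iv) The density of $P_\delta$ is differentiable in $L^1$ at $\delta=0$, and the maximum in (1) may be restricted to $|F|\le1$. ∎

### A.2 Doubling the Number of Horizons

The next lemma is the main step. It shows that the costs of matching short and long horizons must be paid separately.

**Lemma 6** *Let $m$ be sufficiently large, $b=\lceil\log m\rceil$ and $w=w(m,\delta)$. Then, for all $\delta\in(0,\Delta]$,*
$$w(m^2b^9,\delta)\ge(1-3/b)\,(2w-w^2).$$

**Proof.** Put $\ell=mb^4$, $M=\ell b^5$ and $N=mM=m^2b^9$. Let $F$ be optimal for $w$. Divide $\{1,\dots,N\}$ into *segments* of length $\ell$, each consisting of $b^4$ blocks of length $m$. For a segment $I$, let $F_I(x)$ be the average of $F$ over its blocks. Define
$$G(x)=\frac\ell N\sum_IF_I(x)+\frac{1-w}M\sum_{u=1}^MF\Big(\frac{x_u}{\sqrt M},\frac{x_{u+M}}{\sqrt M},\dots,\frac{x_{u+(m-1)M}}{\sqrt M}\Big).$$
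By Brownian scaling, $E_\delta G-E_0G=w+(1-w)w=2w-w^2$.

Let $\mathcal R$ be the set of paths that, on every segment $I$, have range at most $b\sqrt\ell$ and satisfy $-1/b\le F_I\le w+1/b$. Gaussian tail bounds and Hoeffding's inequality show that $\mathcal R^c$ has probability at most $CN^2e^{-cb^2}\le N^{-4}$ under both $P_0$ and $P_\delta$.

We claim that
$$|G(x)-G(y)|\le(1+2/b)\,d(x,y)\qquad\text{for }x,y\in\mathcal R.\tag{3}$$
Shift $y$ so that $D=x-y$ attains the minimum defining $d$. Let $q_I$ and $q_I'$ be the averages over $I$ of $f(D_i)$ and $f(D_i/\sqrt M)$. Then $d(x,y)$ is the average of the $q_I$, and $|G(x)-G(y)|$ is at most the average of
$$a_I=|F_I(x)-F_I(y)|+(1-w)q_I'.$$
There are two cases.

- If $q_I=1$, the definition of $\mathcal R$ gives $a_I\le(w+2/b)+(1-w)=(1+2/b)q_I$.
- If $q_I<1$, then $|D_i|<1$ somewhere in $I$, so $|D_i|\le1+2b\sqrt\ell\le\sqrt M/b$ throughout $I$. Hence $q_I'\le q_I/b$. The Lipschitz property gives $|F_I(x)-F_I(y)|\le q_I$, so $a_I\le(1+1/b)q_I$.

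This proves (3).

The function $G^*(z)=\inf_{x\in\mathcal R}\{G(x)+(1+2/b)d(x,z)\}$ is $(1+2/b)$-Lipschitz and equals $G$ on $\mathcal R$. Both functions are bounded by 4. By (2) and Lemma 5(ii), replacing $G$ by $G^*$ changes the difference of the expectations by at most $C\delta N^{-3/2}\le w/b$. Thus
$$(1+2/b)\,w(N,\delta)\ge2w-w^2-w/b\ge(1-1/b)(2w-w^2).\qquad∎$$

We iterate the lemma. Start from a large $m_0$ and put $m_{j+1}=m_j^2\lceil\log m_j\rceil^9$. Since $\log m_j\le3^j\log m_0$, summing the increments of $2^{-j}\log m_j$ gives
$$\log m_0\le2^{-j}\log m_j\le\log m_0+C\log\log m_0.\tag{4}$$
The map $g(w)=1-(1-w)^2$ is increasing and concave on $[0,1]$, so $g(\lambda w)\ge\lambda g(w)$ for $\lambda\in[0,1]$. Also $\sum_j3/\log m_j\le6/\log m_0$. Induction therefore yields
$$w(m_j,\delta)\ge\Big(1-\frac6{\log m_0}\Big)\Big(1-e^{-2^jw(m_0,\delta)}\Big).\tag{5}$$

Now define
$$\kappa=\liminf_{m\to\infty}\frac{s(m)}{\log m}.$$
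Lemma 5(ii) gives $\kappa\le c_0/\log2<0.7$. For a fixed large $m_0$, (4) and (5) give $s(m_j)\ge2^{j-1}s(m_0)\ge c\log m_j$. For general $n$, apply Lemma 5(iii) with the largest $m_j\le n/2$, which satisfies $\log m_j\ge\frac13\log(n/2)$. It follows that $\kappa>0$.

### A.3 From Approximate to Exact Agreement

To show that the same constant governs exact coincidence, we convert an optimal coupling in (1) into a coupling of bridges.

**Lemma 7** *For sufficiently large $m$ there is an integer $k=k(m)$, with $\log k/\log m\to1$, such that for all $\delta\in(0,\Delta]$,*
$$1-\beta(k,\delta)\le w(m,\delta)+C\delta\sqrt{\log m}.$$

**Proof.** *Step 1: Resampling.* Consider any coupling of the two bridges with $k$ steps. Let $D^*$ be their difference, extended by zero. Resample all odd interior coordinates of each bridge from their conditional laws given their neighbors, and then do the same for the even ones. This preserves both marginal laws.

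Couple each pair of draws maximally. At an odd site $j$ the draws differ with probability at most $C(\delta+|D^*_{j-1}|+|D^*_{j+1}|)$. At an even site whose neighbors now coincide, they differ with probability at most $C\delta$. Hence
$$1-\beta(k,\delta)\le\frac1k\sum_{i=1}^kE\,f\Big(C\delta+C\sum_{|j-i|\le3}|D_j^*|\Big).\tag{6}$$
It remains to construct a coupling for which the right side is small.

*Step 2: Subsampling.* Put $b=\lceil\log m\rceil$, $q=\lceil\sqrt b\,\rceil$ and $w=w(m,\delta)$. The maximum in (1) depends only on $P_\delta-P_0$. There is therefore an optimal coupling $(x,y)$ that leaves the common mass of $P_0$ and $P_\delta$ on the diagonal. Shift $y$ so that $D=x-y$ attains the minimum defining $d$.

Apply (2) to the set of paths violating $|x_i-x_j|\le\frac b2\sqrt{|i-j|}$ for some $i,j$. Since $D\equiv0$ on the diagonal, we obtain
$$|D_i-D_j|\le b\sqrt{|i-j|}\quad\text{for all }i,j,\tag{7}$$
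outside an event of probability at most $\delta$.

Let $K=\lfloor m/b^{6q+1}\rfloor$, so that $\log K/\log m\to1$. Independently of each other and of $(x,y)$, draw $r$ uniformly from $\{1,\dots,q\}$ and $U$ uniformly from $\{1,\dots,\lfloor m-m/b\rfloor\}$. With $M=b^{6r}$, define
$$\hat x_j=x_{U+jM}/\sqrt M,\qquad\hat y_j=y_{U+jM}/\sqrt M,\qquad\hat D=\hat x-\hat y,\qquad0\le j\le K .$$
These paths have i.i.d. Gaussian increments with standard deviations $1$ and $e^\delta$. For each $j$ and each function $\phi\ge0$,
$$E[\phi(D_{U+jM})\mid r]\le(1+C/b)\,\frac1m\sum_{i=1}^mE\phi(D_i).\tag{8}$$

*Step 3: Pinning the ends.* Let $\ell$ be the power of two in $(K/(2q),K/q]$, and put $k=K+2\ell$. The values at $\ell$ and $\ell+K$ of a bridge with $k$ steps have a covariance matrix $\Sigma$ with eigenvalues at least $\ell/3$.

Conditionally on $(x,y,U,r)$, draw $\xi\sim N(0,\Sigma)$ and $\xi'\sim N(0,e^{2\delta}\Sigma)$. Couple them so that $\xi-\xi'=(\hat D_0,\hat D_K)$, except with conditional probability at most
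$$C\delta+C(|\hat D_0|+|\hat D_K|)/\sqrt\ell.\tag{9}$$
Add affine functions to $\hat x$ and $\hat y$ so that their endpoint values become $\xi$ and $\xi'$, and place the resulting paths on $\{\ell,\dots,\ell+K\}$. Connect each end to zero by a straight line plus an independent bridge with $\ell$ steps and the appropriate scale. Couple these end bridges as in Lemma 5(i).

The conditional laws of $\xi$ and of $\xi'$ do not depend on $(x,y,U,r)$, so the two resulting paths have exactly the required bridge laws. When the coupling of $\xi$ and $\xi'$ succeeds, their difference on the middle piece is $\hat D$.

*Step 4: Counting.* Consider the term of (6) at position $\ell+i$, where $3\le i\le K-3$. Its conditional expectation given $(x,y,U,r)$ is at most
$$f\Big(C\delta+C\sqrt q\sum_{j\in\{0,K\}}\frac{|D_{U+jM}|}{\sqrt{KM}}+C\sum_{|j-i|\le3}\frac{|D_{U+jM}|}{\sqrt M}\Big).\tag{10}$$
Assign the scale $L=KM$ to the first two values of $D$ in (10), and $L=M$ to the other seven. Call a value $z$ *small* if $|z|\le\sqrt L/b$, *large* if $|z|>b^2\sqrt L$, and *intermediate* otherwise.

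- If all nine values are small, each satisfies $|z|/\sqrt L\le f(z)/b$. By (8), this case contributes at most $C\delta+Cw/q$ to the expectation of (10).
- If one is large and (7) holds, then $|D_{U+iM}|\ge b^2\sqrt L-b\sqrt{3L}\ge1$. Thus (10) is at most $f(D_{U+iM})$, whose expectation is at most $(1+C/b)w$.
- The intermediate ranges for $r=1,\dots,q$ are disjoint and lie above one. By (8), some value is intermediate with probability at most $Cw/q$.

Including the event on which (7) fails, each middle term of (6) is at most $(1+C/q)w+C\delta$.

There are $2\ell+5$ other terms. By (8) and (9), the coupling in Step 3 fails with probability at most $C(\delta+w)$. On success, $|D_j^*|\le|\hat D_0|+|\hat D_K|$ at every site of an end piece where the end bridges coincide. By (8) and Lemma 5(i)–(ii), these terms therefore sum to at most $C\ell\delta\log m$. Since $\ell/k\le1/q$ and $w\le C\delta\log m$, the lemma follows. ∎

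Given $\kappa'>\kappa$, apply Lemma 7 with a large $m$ for which $s(m)/\log m$ is close to $\kappa$. This yields $k\ge2$ and $\delta_0>0$ with $\beta(k,\delta)\ge k^{-\kappa'\delta}$ for $\delta\le\delta_0$. By Lemma 5(i),
$$\beta(L,\delta)\ge L^{-\kappa'\delta}\qquad\text{for every power }L\text{ of }k\text{ and every }\delta\le\delta_0.\tag{11}$$

### A.4 Proposition 1: The Coincidence Law

We prove the stronger statement that, uniformly in $\delta\in(0,\Delta]$,
$$(1-o(1))(1-n^{-\kappa\delta})\le w(n,\delta)\le h(n,\delta)\le(1+o(1))(1-n^{-\kappa\delta}).\tag{12}$$
We repeatedly use the concavity bound $1-e^{-\lambda t}\ge\lambda(1-e^{-t})$, valid for $\lambda\in[0,1]$ and $t\ge0$.

*Lower bound.* Fix a small $\eta>0$ and then a large integer $m_*$. For large $n$, choose $j$ so that
$$z=(1-2\eta)2^{-j}\log n\in[\log m_*,\,2\log m_*),$$
and put $m_0=\lfloor e^z\rfloor$. If $m_*$ is large enough, then:

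- $6/\log m_0\le\eta$ and $s(m_0)>(1-\eta)\kappa\log m_0$;
- $2^j\log m_0\ge(1-3\eta)\log n$;
- $m_j\le n^{1-\eta}$, by (4).

Only finitely many values of $m_0$ occur. Hence there is $\delta_1>0$, independent of $n$, such that $w(m_0,\delta)\ge(1-\eta)\kappa\delta\log m_0$ for $\delta\le\delta_1$. For these $\delta$ and large $n$, (5) and Lemma 5(iii) give
$$w(n,\delta)\ge(1-2\eta)\big(1-n^{-(1-4\eta)\kappa\delta}\big)\ge(1-6\eta)(1-n^{-\kappa\delta}).$$
For $\delta>\delta_1$ the last bound also holds for large $n$, because $2^jw(m_0,\delta)\ge c2^j\delta_1\to\infty$.

*Upper bound.* By passing to subsequences, it suffices to consider sequences $\delta=\delta_n$ for which $\delta\log n$ either diverges or stays bounded. The first case is trivial, since $h\le1$.

In the second case, take $\kappa'>\kappa$ and $k$ as in (11). Let $L$ be the largest power of $k$ not exceeding $n/\sqrt{\log n}$. Build each walk from $\lceil n/L\rceil$ increments over blocks of length $L$, together with independent bridges within the blocks. The block increments can all be made equal, except with probability $O(\delta\sqrt{\log n})$. Coupling the bridges by (11) gives
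$$h(n,\delta)\le(1+L/n)(1-n^{-\kappa'\delta})+O(\delta\sqrt{\log n})\le(\kappa'/\kappa+o(1))(1-n^{-\kappa\delta}).$$
Let $\kappa'\downarrow\kappa$. ∎

### A.5 Proposition 2: The Exact Minimax Error

We first turn the average bound (12) into a bound for every pair of typical paths.

**Lemma 8** *Fix $\eta\in(0,1)$. There are $Q_0,c_\eta>0$ with the following property. If $\gamma\in(0,1]$ and $Q=N\gamma^2\ge Q_0$, there is a set $\mathcal T\subset\mathbb R^N$, invariant under adding constants and compact modulo constants, such that $P(S\notin\mathcal T)\le\exp(-Q^{c_\eta})$ and*
$$d(x,e^\delta x')\ge(1-\eta)(1-Q^{-\kappa\delta})-\eta\gamma\qquad\text{for all }x,x'\in\mathcal T,\ 0\le\delta\le\Delta .$$

**Proof.** Put $\eta_1=\eta/10$, $m=\lfloor Q^{1-\eta_1}\rfloor$, $K=\lfloor N/m\rfloor$ and $g=\gamma/m^2$. For each $j\ge1$ with $jg\le\Delta$, let $F_j$ be optimal for $w_j=w(m,jg)$. Let $\bar F_j$ be its average over $K$ disjoint blocks of length $m$, and put $\tau_j=\eta_1(\gamma+w_j)$. Define $\mathcal T$ by
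$$\sum_{i=2}^N|x_i-x_{i-1}|\le N,\qquad|\bar F_j(x)|\le\tau_j,\qquad|\bar F_j(e^{jg}x)-w_j|\le\tau_j\quad\text{for all }j .$$
The first condition fails for $S$ with probability at most $e^{-cN}$. We have $w_j\ge cjg$ and $K\gamma^2\ge Q^{\eta_1}/2$. By Hoeffding's inequality, the other conditions fail with probability at most
$$4\sum_{j\ge1}\exp\big(-2\eta_1^2K\gamma^2(1+c^2j^2/m^4)\big)\le Cm^2\exp(-\eta_1^2Q^{\eta_1}).$$
This proves the probability bound.

For $\delta<g$ the claimed lower bound is negative when $Q$ is large. Otherwise let $jg\le\delta<(j+1)g$. The first condition defining $\mathcal T$ gives $|\bar F_j(e^\delta x')-\bar F_j(e^{jg}x')|\le Cgm$. Therefore
$$\frac N{Km}\,d(x,e^\delta x')\ge\bar F_j(e^\delta x')-\bar F_j(x)\ge(1-2\eta_1)w_j-2\eta_1\gamma-C\gamma/m .$$
By (12) and concavity, for large $Q$,
$$w_j\ge(1-3\eta_1)(1-Q^{-\kappa\delta})-\kappa g\log m.$$
Since $N/(Km)\to1$ as $Q\to\infty$, the lemma follows. ∎

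**Proof of (i).** Apply Lemma 8 with $N=n$, $\gamma=\varepsilon$, $\Delta=2\Lambda$ and a small tolerance $\eta'$. With $y=\sqrt n\,Y$, define the compact set
$$\mathcal C=\Big\{t\in[-\Lambda,\Lambda]:\ \min_{x\in\mathcal T}d(e^\Lambda y,\,e^{\Lambda+t}x)\le\varepsilon\Big\}.$$
Let $\hat\theta_n$ be the midpoint of its smallest and largest elements, or zero if it is empty.

Whatever the errors are, $\theta\in\mathcal C$ whenever $(\sqrt n\,W_{i/n})_{i\le n}\in\mathcal T$. This event has probability tending to one. If $t$ and $t+\delta$ both lie in $\mathcal C$, the triangle inequality and the monotonicity of $d$ under scaling give
$$2\varepsilon\ge(1-\eta')\big(1-(n\varepsilon^2)^{-\kappa\delta}\big)-\eta'\varepsilon .$$
Because $\varepsilon\le\varepsilon_0<1/2$, this implies $\delta\le2(1+\eta)r_n$ once $\eta'$ is small enough. On the above event, therefore, $|\hat\theta_n-\theta|\le(1+\eta)r_n$. ∎

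**Proof of (ii).** Put $Q=n\varepsilon^2$, $\delta=2(1-\eta)r_n$ and $\kappa'=(1+\eta/2)\kappa$. Take $k$ from (11), and let $L$ be the largest power of $k$ not exceeding $Q/\log Q$. Couple $x\sim S$ and $y\sim e^\delta S$ through block increments and independent bridges, as in Section A.4.

Since $\delta\le C\varepsilon/\log Q$, inequality (2) shows that all block increments can be made equal, except with probability $O(\delta\sqrt{n/L})=o(1)$. By (11), the expected fraction of sites at which the bridges differ is at most
$$1-Q^{-\kappa'\delta}\le1-(1-2\varepsilon)^{1-\eta/2}\le2\varepsilon-(1-2\varepsilon_0)\eta\varepsilon .$$
The number of these sites is a sum of independent variables in $[0,L]$, so its variance is $O(nL\varepsilon)=o(n^2\varepsilon^2)$. Also $L=o(n)$ and $n\varepsilon\to\infty$. By Chebyshev's inequality, $x$ and $y$ differ at no more than $2\lfloor\varepsilon n\rfloor$ sites with probability tending to one.

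On that event, form a path $z$ that follows $x$ at half of these sites, rounded down, and follows $y$ everywhere else. Report $Y=z/\sqrt n$ both in the model $\theta=0$ and in the model $\theta=\delta$. Off the event, report the true prices. Both models satisfy Assumption 2, and their data are equal with probability tending to one. When the data are equal, any estimator errs by at least $\delta/2$ in one of the two models. ∎

### A.6 Proposition 3: Nested Truncation

Let $x_i=\sqrt n\,X_{i/n}$. Each $\bar f_I(x)$ is an average of means of $B-1$ i.i.d. variables in $[0,1]$ with expectation $\Psi(\theta)$. Hoeffding's bound applies to such averages by convexity. Hence, with probability tending to one,
$$|x_i-x_j|\le(\log n)\sqrt{|i-j|}\ \text{ for all }i,j,\qquad|\bar f_I(x)-\Psi(\theta)|\le1/\log n\ \text{ for all }I .$$
We work on this event.

*Cleaning.* Every deleted pair contains a wrong price, so at most $\varepsilon n$ correct prices are deleted. The path $\hat y$ equals $y$ at the retained sites and satisfies the same modulus bound as $x$. Thus $D=\hat y-x$ has at most $2\varepsilon n$ nonzero entries, and $|D_i-D_j|\le2(\log n)\sqrt{|i-j|}$.

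*Stability.* Call a block *lost* if $D$ vanishes nowhere in it. On a lost block, use $|G_I(\hat y;v)-G_I(x;v)|\le2T$. On any other block of length $B^k$, this difference is at most the average difference over its children plus
$$|\bar f_I(\hat y)-\bar f_I(x)|\le\frac3{|I|}\sum_{i\in I}f\big(D_i/B^{(k-1)/2}\big).$$
In such a block $|D_i|\le2(\log n)B^{k/2}\le B^{(k+1)/2}$. For a fixed $i$, the argument of $f$ is therefore at most $B$ in absolute value, and it falls by the factor $\sqrt B$ at each higher level. The sum of $f(D_i/B^{(k-1)/2})$ over the blocks that contain $i$ and are not lost is thus at most $4\cdot\mathbf 1\{D_i\ne0\}$.

Unroll the recursion from the longest blocks, stopping at lost blocks. This gives, for every $v$,
$$|G(\hat y;v)-G(x;v)|\le(2T+12)\,2\varepsilon\,(1+o(1)).\tag{13}$$

*Location of the zero.* Put $s=(2T+13)\,2\varepsilon$. The choice of $T$ ensures $s\le T-1$. At $v_\pm=\Psi(\theta)\pm s/R$, no truncation occurs for the true path, because all partial sums in the recursion are bounded by $s+R/\log n\le T$. Hence $G(x;v_\pm)=\mp s+\xi$, where $\xi$ is the sum over levels of the average of $\bar f_I(x)-\Psi(\theta)$.

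The variable $\xi$ is a mean of $\lfloor n/B^R\rfloor$ independent centered terms bounded by $R$. Thus $\xi=O_P(Rn^{-1/4-\alpha/2})=o_P(\varepsilon)$. By (13), $G(\hat y;v_-)>0>G(\hat y;v_+)$ with probability tending to one, and then $|\hat v-\Psi(\theta)|\le s/R$. The result follows because $\Psi'$ is bounded away from zero on $[-\Lambda,\Lambda]$ and $R\ge c\log n/\log\log n$. ∎

### A.7 Proposition 4: Stochastic Volatility

**Lower bound.** The proof of Proposition 2(ii), with $\eta=1/2$, gives two constant volatility models whose data are equal with probability tending to one. This holds along every sequence of admissible $\varepsilon$, and hence uniformly. The two values of $PV(p)$ differ by at least $pr_n\ge c\varepsilon/\log n$.

Next put $t_0=1-\lfloor\varepsilon n\rfloor/n$, and compare $\theta\equiv0$ with $\theta_t=V(t-t_0)_+^H$. In both models take $X_0=0$, no drift and no jumps, and report the last $\lfloor\varepsilon n\rfloor$ prices as zero. The data are identical, while the values of $PV(p)$ differ by at least $cV\varepsilon^{1+H}$. The two comparisons together prove the lower bound.

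**The estimator.** Put
$$\nu=\tfrac12\big(\min(H,\tfrac12)-\alpha\big),\qquad N=\lfloor n^\nu\rfloor,\qquad K=\lfloor n/N\rfloor,\qquad\Delta=2\Lambda+1 .$$
Choose $\lambda$ with $\max(2\varepsilon_0,3/4)<\lambda<1$. Take $\mathcal T\subset\mathbb R^N$ from Lemma 8 with $\gamma=1$ and $\eta=(1-\lambda)/3$, and define
$$\rho(x)=\min_{x'\in\mathcal T}d(e^\Delta x,e^\Delta x'),\qquad u_n=\frac{\log(1/\eta)}{\kappa\log N}\le\frac C{\log n}.$$
Lemma 8 and the monotonicity of $d$ give, for $x\in\mathcal T$,
$$\rho(x)=0,\qquad\rho(e^{-u}x)\ge\lambda\quad\text{if }u_n\le|u|\le\Delta.\tag{14}$$

Let $y^j$ be the $j$-th block of $N$ consecutive values of $\sqrt n\,Y_i$, and put $\rho_j(t)=\rho(e^{-t}y^j)$. Let $\chi$ equal one on $[0,1/4]$, equal zero on $[1/2,1]$, and be linear in between. The local estimate of log volatility is
$$\hat\theta_j=-\Lambda+\int_{-\Lambda}^{\Lambda+1}\ \sup_{s\le t\le\Lambda+1}\chi(\rho_j(t))\,ds .$$
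The pilot $(\tilde\theta_j)$ is a measurable minimizer of $\sum_j\rho_j(t_j)$ over the compact set of sequences with $|t_j|\le\Lambda$ and $|t_i-t_j|\le V(|i-j|N/n)^H$. The filtered local estimate is
$$\check\theta_j=\operatorname{med}(\tilde\theta_j-2u_n,\ \hat\theta_j,\ \tilde\theta_j+2u_n).$$
Finally, define
$$\zeta(x)=\int_0^{u_n}\sup_{s\le u\le u_n}\chi(\rho(e^{-u}x))\,ds,\qquad\mu=Ee^{p\zeta(S)},\qquad\widehat{PV}=\frac1{\mu K}\sum_{j=1}^Ke^{p\check\theta_j}.$$
We take $n$ large enough that $u_n\le1$. Then $0\le\zeta\le1$, and $\widehat{PV}$ is bounded.

**Upper bound.** Put $\pi_n=n^{-\alpha-\nu/2}$, so that $\pi_n=o(\varepsilon/\log n)$.

*Step 1: Freezing volatility.* Write $\theta_j$ for the log volatility at time $(j-1)N/n$, and let $S^j$ be the $j$-th block of $\sqrt n\,W_{i/n}$. Put $q_j=1$ if $S^j\notin\mathcal T$, and otherwise
$$q_j=d(e^{\Delta+\Lambda}y^j,\ e^{\Delta+\Lambda+\theta_j}S^j).$$
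By Doob's inequality, the continuous part of $\sqrt n\,X$ on a block differs from a translate of $e^{\theta_j}S^j$ by a path whose expected maximum absolute value is at most
$$C\big(N/\sqrt n+\sqrt N(N/n)^H\big)\le C\pi_n .$$
The expected fraction of blocks that contain a jump, or have $S^j\notin\mathcal T$, is also at most $C\pi_n$. The average $\bar q$ of the $q_j$ therefore satisfies
$$\bar q\le\min(1,\varepsilon+\xi)\qquad\text{for some }\xi\ge0\text{ with }E\xi\le C\pi_n.\tag{15}$$
For $t\in[-\Lambda,\Lambda+1]$, the triangle inequality gives
$$|\rho_j(t)-\rho(e^{\theta_j-t}S^j)|\le q_j.\tag{16}$$
Together with (14), this yields
$$\rho_j(\theta_j)\le q_j,\qquad\rho_j(t)\ge\lambda-q_j\quad\text{if }|t-\theta_j|\ge u_n.\tag{17}$$
Both inequalities in (17) are trivial when $q_j=1$.

*Step 2: The local estimates.* Suppose $q_j\le1/4$. By (17), the integrand defining $\hat\theta_j$ equals one for $s\le\theta_j$, and $\chi(\rho_j(t))=0$ for $t\ge\theta_j+u_n$. Since $\chi$ is 4-Lipschitz, (16) gives
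$$\theta_j\le\hat\theta_j\le\theta_j+u_n,\qquad|\hat\theta_j-\theta_j-\zeta(S^j)|\le4u_nq_j.\tag{18}$$

*Step 3: The pilot.* Let $\mathcal B=\{j:|\tilde\theta_j-\theta_j|\ge u_n\}$. The true sequence is feasible in the minimization, so (17) gives
$$K\bar q\ge\sum_j\rho_j(\tilde\theta_j)\ge\lambda|\mathcal B|-K\bar q .$$
Thus $|\mathcal B|\le2K\bar q/\lambda$. On the event $2\bar q<\lambda$, the complement of $\mathcal B$ is nonempty, and every index is within $|\mathcal B|$ positions of it. The Hölder constraints then imply
$$\max_j|\tilde\theta_j-\theta_j|\le u_n+CV\bar q^{\,H}.\tag{19}$$
By (15) and $\lambda>2\varepsilon_0$, the event $2\bar q\ge\lambda$ has probability at most $C\pi_n$.

*Step 4: Aggregation.* Work on the event $2\bar q<\lambda$. If $j\notin\mathcal B$ and $q_j\le1/4$, the filter is inactive and (18) applies to $\check\theta_j$. There are at most $CK\bar q$ other indices. For each of them, (19) bounds $|\check\theta_j-\theta_j-\zeta(S^j)|$ by $4u_n+CV\bar q^{\,H}$. Consequently,
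$$\frac1K\sum_j|\check\theta_j-\theta_j-\zeta(S^j)|\le C\big(u_n\bar q+V\bar q^{\,1+H}\big).$$
By (15), $\bar q^{\,1+H}\le C(\varepsilon^{1+H}+\xi)$. Taking expectations, we obtain
$$E\Big|\widehat{PV}-\frac1K\sum_je^{p\theta_j}\frac{e^{p\zeta(S^j)}}\mu\Big|\le C\Big(\frac\varepsilon{\log n}+V\varepsilon^{1+H}+\pi_n\Big).$$
The variable $\zeta(S^j)$ depends only on the Brownian increments in block $j$. Hence the terms $e^{p\theta_j}(e^{p\zeta(S^j)}/\mu-1)$ are bounded martingale differences, and their average has $L^2$ norm at most $CK^{-1/2}\le C\pi_n$. Finally,
$$\Big|\frac1K\sum_je^{p\theta_j}-PV(p)\Big|\le C(N/n)^H\le C\pi_n .$$
Since $\pi_n=o(\varepsilon/\log n)$, the upper bound follows. ∎
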